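# Skip or Insert: A Short Proof of Efficient Sampling for the Generalized Top-$k$ Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized top-$k$ Mallows model describes users who rank their $k$ favorites among $n$ items and leave the others unordered. Haddadan and Ahmadian (2025) sample from it by first weighing every possible intersection of the sample with the center. We give a shorter proof of their sampling theorem that needs no such enumeration. It consists of a two-term recurrence for the normalizing constant and an induction. The proof also gives more: with $\gamma=\min\{k,n-k\}$, pre-processing drops from $O(k2^\gamma)$ to $O(k(\gamma+1))$, and each exact sample costs $O(k\log n)$. The same recurrence computes choice probabilities in polynomial time.

## 1 Introduction

Preference data rarely consist of complete rankings. A customer facing a large catalog can name a few favorites, but has little to say about the remaining products. Distributions over *top-$k$ lists* model this behavior, and to use one in simulation or prediction we must be able to sample from it.

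For the Mallows model on permutations (Mallows, 1957), sampling is easy: items are inserted one at a time, and each insertion contributes its own factor to the probability. In a top-$k$ list an item may also be left out, and the penalty for leaving it out appears to depend on which other items were kept. This is why the sampler of Haddadan and Ahmadian (2025) selects the whole set of kept items before it inserts any of them.

In this paper we observe that one number suffices. When items are processed from least to most preferred, the penalty for leaving a given item out depends only on the *length* of the list built so far. Skipping can then be treated as one more option alongside the insertion positions.

### 1.1 Related Work

**Mallows model.** The weighted model on permutations is due to Fligner and Verducci (1986), and the Repeated Insertion Method (RIM) to Doignon et al. (2004). Chierichetti et al. (2018) defined a Mallows model on top-$k$ lists using a distance of Fagin et al. (2003). They gave an exact sampler running in time $O(k^24^k+k^2\log n)$ and asked for an analogue of RIM. Collas and Irurozki (2021) give an $O(k\log k)$ sampler for a different distribution, the top-$k$ marginal of a Mallows permutation.

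The closest work is Haddadan and Ahmadian (2025), who introduce the weighted top-$k$ model (TopKGMM) and the sampler PRIM. Theirs is the only earlier proof of the sampling theorem that we know. It groups lists by *profile*, their intersection with the center. It then derives a product formula for each profile through a bijection with inversion vectors, evaluates the formula on all profiles, and analyzes insertion conditioned on a profile. We keep their insertion order and insertion probabilities, and the counts in our skip step also occur in their routine for weighing a profile. What is new is that the current length can replace the profile.

**Random generation.** Turning a counting recurrence into a sampler is the classical recursive method of Nijenhuis and Wilf (1978). Our algorithm is an instance of it, and we verify it directly.

**Choice modeling.** Désir et al. (2021) compute choice probabilities for Mallows permutations by dynamic programming. The algorithm DyPChiP of Haddadan and Ahmadian runs such a program once for every profile, tracking the best offered item and its position. We track the same two quantities in Section 4.

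### 1.2 Summary of Contributions

1. *Sampling:* the Skip-or-Insert Method (SIM). We prove the sampling theorem of Haddadan and Ahmadian (their Theorem 3.1) for all parameters, with polynomial pre-processing. Lemma 3.3 and one induction replace the profile analysis described above.
2. *Choice probabilities:* the same lemma yields the bound of their Theorem 4.1, again without the exponential factor.

Their result on learning the center concerns a separate statistical problem, which we do not treat.

## 2 Preliminaries and Definitions

Let $[n]=\{1,\dots,n\}$, where $n\ge2$, and let $1\le k\le n$. A *list* is a sequence of distinct elements of $[n]$, and a *top-$k$ list* is a list of length $k$. We write $j\succ_\tau i$ if $j$ occurs in $\tau$ and $i$ either occurs later or is absent. Elements are labeled so that the center is $\tau^*=(1,\dots,k)$.

**Definition 2.1 (Inversion counts).** For a list $\tau$ of any length and $i\in[k]$, let
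$$
I_i(\tau)=|\{j: i<j\le n,\ j\succ_\tau i\}|,\qquad
P_i(\tau)=|\{j: i<j\le n,\ i\notin\tau,\ j\notin\tau\}|.
$$
Let $Q(\tau)=\binom m2$, where $m$ is the number of entries of $\tau$ larger than $k$.

**Generalized Mallows Model for top-$k$ lists.** Fix $\beta,p\ge0$ and weights $w_0,\dots,w_k\ge0$, and put $q_i=e^{-\beta w_i}$. The distribution $\mathcal D$ on top-$k$ lists is given by
$$
\mathbb P_{\mathcal D}[\tau]\ \propto\ q_0^{\,pQ(\tau)}\prod_{i=1}^k q_i^{\,I_i(\tau)+pP_i(\tau)}. \tag{TopKGMM}
$$

This follows the formal definition and the pseudocode of Haddadan and Ahmadian. Their unweighted distance and their worked example count only $j\le k$ in $P_i$. Appendix A.3 proves their bounds under that convention too.

**Cost model.** As in their analysis, a number occupies one memory cell, and arithmetic, comparisons, exponentials and uniform draws from $[0,1)$ take constant time. We write $(x)_\ell=x(x-1)\cdots(x-\ell+1)$, with $(x)_0=1$.

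## 3 Sampling from TopKGMM

**Theorem 3.1 (Sampling from TopKGMM).** *Let $\mathcal D$ be any TopKGMM instance and $\gamma=\min\{k,n-k\}$. After pre-processing in time $O(k(\gamma+1))$, SIM produces each exact sample from $\mathcal D$ in time $O(k\log n)$. It uses $O(k(\gamma+1))$ space.*

Since $\gamma+1\le2^\gamma$, this gives the bounds stated by Haddadan and Ahmadian: $O(k2^\gamma)$ pre-processing time and space, and $O(k\log n)$ time per sample.

The idea is to remove element $1$ from the universe, then element $2$, and so on. Each removal leaves a problem of the same form, in which the list has the same length or is shorter by one.

### 3.1 Length-based TopKGMM Distribution

**Definition 3.2 (Partial weights).** For $1\le i\le k+1$, let $\Omega_i(\ell)$ be the set of lists of length $\ell$ with entries in $\{i,\dots,n\}$. Define
$$
W_i(\tau)=q_0^{\,pQ(\tau)}\prod_{j=i}^k q_j^{\,I_j(\tau)+pP_j(\tau)},
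\qquad
Z_i(\ell)=\sum_{\tau\in\Omega_i(\ell)}W_i(\tau).
$$

Thus $\mathbb P_{\mathcal D}[\tau]=W_1(\tau)/Z_1(k)$. The weights of inserting and of skipping element $i$ will be
$$
a_i(\ell)=1+q_i+\dots+q_i^{\ell-1}
\qquad\text{and}\qquad
b_i(\ell)=q_i^{\,\ell+p(n-i-\ell)}.
$$

**Lemma 3.3.** *Let $i\in[k]$ and $\ell\ge1$. Each $\tau\in\Omega_i(\ell)$ is of exactly one of two kinds.*

- **Insert.** *It is obtained by inserting $i$ after the first $r$ entries of $\sigma$, for a unique $\sigma\in\Omega_{i+1}(\ell-1)$ and $0\le r<\ell$. Then $W_i(\tau)=q_i^{\,r}\,W_{i+1}(\sigma)$.*
- **Skip.** *It belongs to $\Omega_{i+1}(\ell)$. Then $W_i(\tau)=b_i(\ell)\,W_{i+1}(\tau)$.*

*Consequently,*
$$
Z_i(\ell)=a_i(\ell)\,Z_{i+1}(\ell-1)+b_i(\ell)\,Z_{i+1}(\ell). \tag{1}
$$

At the last level all lists of a given length have the same weight, so
$$
Z_{k+1}(\ell)=(n-k)_\ell\; q_0^{\,p\binom\ell2}. \tag{2}
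$$

### 3.2 Sampling Algorithm

We tabulate $Z$ using (1) and (2), and then call $\mathrm{SIM}(1,k)$. Each call picks one of the two terms of (1) in proportion to its value.

> **Algorithm 1:** $\mathrm{SIM}(i,\ell)$
>
> 1. If $i=k+1$, return a uniformly random member of $\Omega_{k+1}(\ell)$.
> 2. With probability $a_i(\ell)Z_{i+1}(\ell-1)/Z_i(\ell)$, *insert*: draw $r\in\{0,\dots,\ell-1\}$ with probability $q_i^{\,r}/a_i(\ell)$, and return $\mathrm{SIM}(i+1,\ell-1)$ with $i$ inserted after its first $r$ entries.
> 3. Otherwise, *skip*: return $\mathrm{SIM}(i+1,\ell)$.

Lemma 3.3 and Theorem 3.1 are proved in Appendix A.1.

**Remark 3.4.** This argument also settles two points in the original running-time analysis. That analysis bounds the number of profiles by $2^\gamma$, whereas there are $\sum_{m\le\gamma}\binom km$ of them, which is of order $k^2$ when $n=k+2$. It also ends with an additional $k^2$ term per sample. Neither issue arises here.

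## 4 Choice Modeling and Probabilities

We count the no-purchase option $\varnothing$ as one of the $n$ elements, which changes $\gamma$ by at most one. For an assortment $\mathcal A$, let $B=\mathcal A\cup\{\varnothing\}$. A customer with list $\tau$ chooses the first entry of $\tau$ that lies in $B$. If there is none, she chooses uniformly from $B$. Let $\mathcal C_{\mathcal D}(c,\mathcal A)$ be the probability that she chooses $c$ when $\tau\sim\mathcal D$.

**Theorem 4.1 (Calculation of choice probabilities).** *The probabilities $\mathcal C_{\mathcal D}(c,\mathcal A)$, for all $c\in B$, can be computed in total time $O((\gamma+1)k^3|B|)$.*

The bound stated for DyPChiP is $O(2^\gamma k^3|\mathcal A|^2)$. To improve it, we split each $Z_i(\ell)$ according to the first offered item and its position, and apply Lemma 3.3 to the pieces. Appendix A.2 has the details.

## 5 Conclusion

Repeated insertion extends to the generalized top-$k$ Mallows model once skipping is allowed and the length of the list is recorded. A single recurrence then gives the normalizing constant, an exact sampler and the choice probabilities in polynomial time. Since likelihoods can now be evaluated quickly for large $k$, a natural next step is to estimate the weights by maximum likelihood.

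## References

- F. Chierichetti, A. Dasgupta, S. Haddadan, R. Kumar, and S. Lattanzi. Mallows models for top-$k$ lists. *NeurIPS*, 2018.
- F. Collas and E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. *ICML*, 2021. arXiv:2010.14260.
- T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.
- A. Désir, V. Goyal, S. Jagabathula, and D. Segev. Mallows-smoothed distribution over rankings approach for modeling choice. *Operations Research*, 69(4):1206–1227, 2021.
- J.-P. Doignon, A. Pekeč, and M. Regenwetter. The repeated insertion model for rankings: missing link between two subset choice models. *Psychometrika*, 69(1):33–54, 2004.
- R. Fagin, R. Kumar, and D. Sivakumar. Comparing top $k$ lists. *SIAM Journal on Discrete Mathematics*, 17(1):134–160, 2003.
- M. A. Fligner and J. S. Verducci. Distance based ranking models. *Journal of the Royal Statistical Society B*, 48(3):359–369, 1986.
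- S. Haddadan and S. Ahmadian. Generalized top-$k$ Mallows model for ranked choices. *NeurIPS*, 2025. arXiv:2510.22040.
- D. E. Knuth. *The Art of Computer Programming*, volume 2, 3rd edition. Addison-Wesley, 1997.
- C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.
- A. Nijenhuis and H. S. Wilf. *Combinatorial Algorithms*, 2nd edition. Academic Press, 1978.

## A Missing Proofs and Details

### A.1 Proofs for Section 3

**Proof of Lemma 3.3.** The two kinds are $i\in\tau$ and $i\notin\tau$. The count $Q$, and the counts $I_j,P_j$ for $j>i$, involve only elements larger than $i$. Deleting $i$ therefore leaves $W_{i+1}$ unchanged, and it remains to find $I_i$ and $P_i$.

If $i$ is preceded by $r$ entries, all of them are larger than $i$, so $I_i=r$ and $P_i=0$. If $i$ is absent, then $\ell$ of the $n-i$ larger elements are present and the rest are absent, so $I_i=\ell$ and $P_i=n-i-\ell$.

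Every pair $(\sigma,r)$ and every member of $\Omega_{i+1}(\ell)$ gives a member of $\Omega_i(\ell)$, so summing the weights yields (1). ∎

**Proof of Theorem 3.1.** We show by downward induction on $i$ that, whenever $Z_i(\ell)>0$ and $\ell\ge k-i+1$, the call $\mathrm{SIM}(i,\ell)$ returns each $\tau\in\Omega_i(\ell)$ with probability $W_i(\tau)/Z_i(\ell)$. By (1), both conditions pass to any recursive call made with positive probability.

For $i=k+1$ the claim holds because $W_{k+1}$ is constant on $\Omega_{k+1}(\ell)$. Let $i\le k$, so that $\ell\ge1$ and Lemma 3.3 applies. A list $\tau$ obtained from $(\sigma,r)$ by insertion is returned with probability
$$
\frac{a_i(\ell)Z_{i+1}(\ell-1)}{Z_i(\ell)}\cdot\frac{q_i^{\,r}}{a_i(\ell)}\cdot\frac{W_{i+1}(\sigma)}{Z_{i+1}(\ell-1)}=\frac{W_i(\tau)}{Z_i(\ell)}.
$$
A list $\tau$ that omits $i$ is returned with probability
$$
\frac{b_i(\ell)Z_{i+1}(\ell)}{Z_i(\ell)}\cdot\frac{W_{i+1}(\tau)}{Z_{i+1}(\ell)}=\frac{W_i(\tau)}{Z_i(\ell)}.
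$$
Hence $\mathrm{SIM}(1,k)$ has distribution $\mathcal D$.

*Pre-processing.* Starting from $(1,k)$, each level lowers $\ell$ by zero or one. Also, $Z_i(\ell)=0$ when $\ell>n-i+1$. So we need only store the entries with
$$
k-i+1\le\ell\le\min\{k,\ n-i+1\}. \tag{3}
$$
For each $i\le k+1$ there are $\min\{i-1,n-k\}+1\le\gamma+1$ of them. Each takes constant time, since $a_i(\ell)$ is a geometric sum and the falling factorials in (2) are running products. The table costs $O(k(\gamma+1))$ time and space.

*Time per sample.* A sample takes $k+1$ calls, implemented with standard tools.

- To draw $r$, take $U$ uniform in $[0,1)$ and find by binary search the least $r$ with $a_i(r+1)>U a_i(\ell)$. This costs $O(\log n)$.
- Keep the list in a balanced tree with subtree sizes. Insertion at a given position costs $O(\log n)$, and reading out the list costs $O(k)$ (Cormen et al., 2009, §14.1).
- In line 1, run $\ell\le k$ steps of the Fisher–Yates shuffle on the array $(k+1,\dots,n)$. Step $t$ swaps cell $t$ with a uniform cell among $t,\dots,n-k$ and outputs cell $t$ (Knuth, 1997, §3.4.2). Store only the at most $2\ell$ modified cells, in a balanced search tree. Each step costs $O(\log n)$.

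In total a sample takes $O(k\log n)$ time and $O(k)$ additional space. ∎

### A.2 Proof for Section 4

**Proof of Theorem 4.1.** The *leader* of a list $\sigma$ is the pair $(c,t)$, where $c$ is the first entry of $\sigma$ in $B$ and $t$ is the number of entries before it. If $\sigma$ avoids $B$, its leader is $(\bot,|\sigma|)$. Let $G_i(\ell;c,t)$ be the total $W_i$-weight of the lists in $\Omega_i(\ell)$ with leader $(c,t)$. By the choice rule,
$$
\mathcal C_{\mathcal D}(c,\mathcal A)=\frac1{Z_1(k)}\left(\sum_{t=0}^{k-1}G_1(k;c,t)+\frac{G_1(k;\bot,k)}{|B|}\right).
$$

As before, only pairs $(i,\ell)$ in the range (3) are needed. Let $u=|\{k+1,\dots,n\}\setminus B|$. At level $k+1$, filling the positions from left to right gives
$$
G_{k+1}(\ell;c,t)=q_0^{\,p\binom\ell2}(u)_t\,(n-k-t-1)_{\ell-t-1},
\qquad
G_{k+1}(\ell;\bot,\ell)=q_0^{\,p\binom\ell2}(u)_\ell,
$$
for $c\in B$ with $c>k$ and $0\le t<\ell$. All other entries at this level are zero.

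Skipping $i$ preserves the leader. Inserting $i$ after $r$ entries changes $(c,t)$ to
$$
\phi_{i,r}(c,t)=
\begin{cases}
(c,t)&\text{if } r>t,\\
(i,r)&\text{if } r\le t\text{ and } i\in B,\\
(c,t+1)&\text{if } r\le t\text{ and } i\notin B.
\end{cases}
$$
By Lemma 3.3, we may compute level $i$ from level $i+1$ as follows. Start from zero. For each $\ell$ and $(c,t)$, add $b_i(\ell)G_{i+1}(\ell;c,t)$ to $G_i(\ell;c,t)$. Also, for each $0\le r<\ell$, add $q_i^{\,r}G_{i+1}(\ell-1;c,t)$ to $G_i(\ell;\phi_{i,r}(c,t))$.

There are $O(k(\gamma+1))$ pairs $(i,\ell)$ and $O(k|B|)$ leaders, and each combination costs $O(k)$. ∎

### A.3 The Other Convention for $P_i$

Suppose that $P_i$ counts only $j\le k$. Fix $m\in\{0,\dots,\gamma\}$ and restrict every $\Omega_i(\ell)$ to lists with exactly $m$ entries larger than $k$. In the skip case, $\ell-m$ of the elements $i+1,\dots,k$ are present, so $P_i=(k-i)-(\ell-m)$. The insert case is unaffected. The proofs above therefore apply with
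$$
b_i(\ell)=q_i^{\,\ell+p(k+m-i-\ell)}
$$
and with the entries at level $k+1$ set to zero for $\ell\ne m$.

Build one table for each $m$. To sample, draw $m$ in proportion to its value of $Z_1(k)$, in time $O(\gamma+1)$, and run SIM on that table. For choice probabilities, sum $G_1$ and $Z_1$ over $m$.

The time per sample remains $O(k\log n)$, and the other bounds grow by a factor of $\gamma+1$. Since $(\gamma+1)^2=O(2^\gamma)$, the bounds stated by Haddadan and Ahmadian hold under this convention as well.
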